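# Extension Complexity and the Size of Nonsmooth Reformulations of the Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, and Zhang solve the generalized nonlinear complementarity problem (GNCP) over a polyhedral cone by applying the Levenberg–Marquardt (L-M) method to a system with one Fischer function for each inequality defining the cone. We ask how few Fischer functions would do. We allow all square systems made of linear forms and Fischer functions of linear forms in $F(x)$, $G(x)$, and any number of auxiliary variables. We require three properties: bounded level sets; no spurious local minimizers for positive definite linear data, even after small constant perturbations of the system; and nondegenerate solutions over a dense subset of the cone. Under these requirements the least number of Fischer functions is exactly the extension complexity of the cone. It becomes the number of facets if the Jacobian must also be nonsingular at some nondegenerate solution with $G(x)=0$. For the perfect matching cone in $R^n$, the three requirements force $2^{\Omega(\sqrt n)}$ Fischer functions, whereas $O(n^2)$ suffice if spurious local minimizers are tolerated.

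**Key Words.** GNCP, Fischer function, Local minimizer, Extension complexity, $P_0$-matrix.

**AMS Classification.** 90C33, 65H10, 52B05.

## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, let $\mathcal K=\{v\in R^n\mid Av\ge0,\ Bv=0\}$ be a polyhedral cone, and put $\mathcal K^\circ=\{u\mid u^\top v\ge0\text{ for all }v\in\mathcal K\}$. The problem GNCP$(F,G,\mathcal K)$ asks for a point $x$ such that $(F(x),G(x))$ belongs to
$$\mathcal C=\{(v,u)\mid v\in\mathcal K,\ u\in\mathcal K^\circ,\ v^\top u=0\}.$$

Andreani et al. [1] turned this problem into a smooth minimization problem with simple constraints. Wang, Ma, and Zhang [19] used instead the Fischer function [10]
$$\phi(a,b)=\sqrt{a^2+b^2}-a-b,$$
which vanishes exactly when $a\ge0$, $b\ge0$, and $ab=0$. With $\Phi$ denoting its componentwise version, they applied the L-M method to
$$\begin{pmatrix}\Phi(AF(x),\lambda_1)\\ BF(x)\\ G(x)-A^\top\lambda_1-B^\top\lambda_2\end{pmatrix}=0.\tag{1}$$
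For another reformulation and for error bounds, see [20] and [16].

System (1) spends one Fischer function on every row of $A$, and there may be many more rows than variables. The cones in Example 6.2 of [19], for instance, lie in $R^3$ and have $s$ facets. It is natural to ask how much smaller the system can be made without losing the properties on which its convergence analysis rests. We first specify the competing systems.

**Definition 1.1.** A *reformulation of size $k$* for $\mathcal K$ consists of linear maps $a,b:R^{2n+p}\to R^k$ and $c:R^{2n+p}\to R^l$, with $k+l=n+p$, such that
$$(v,u)\in\mathcal C\iff\text{some }\zeta=(v,u,w)\text{ satisfies }\ \Phi(a(\zeta),b(\zeta))=0,\ \ c(\zeta)=0.\tag{2}$$
Such a $\zeta$ is a *lift* of $(v,u)$. It is *nondegenerate* if $a(\zeta)+b(\zeta)>0$.

For a constant vector $e=(e_1,e_2,e_3)\in R^{2k+l}$, define
$$\Psi_e(x,w)=\begin{pmatrix}\Phi(a(\zeta)+e_1,\ b(\zeta)+e_2)\\ c(\zeta)+e_3\end{pmatrix},\qquad \zeta=(F(x),G(x),w),\qquad f_e=\tfrac12\|\Psi_e\|^2 .$$
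Then $\Psi_0=0$ is a square system equivalent to the GNCP, and (1) is an example. Consider the following properties.

- **(H1)** For $F(x)=G(x)=x$, the level sets of $f_0$ are bounded.
- **(H2)** For $F(x)=x$ and $G(x)=Mx$, with any symmetric positive definite $M$, and for all sufficiently small $e$, every local minimizer of $f_e$ is a zero of $\Psi_e$.
- **(H3)** For all $v$ in a dense subset of $\mathcal K$, the pair $(v,0)$ has a nondegenerate lift.
- **(H4)** For some $F$ and $G$, the Jacobian of $\Psi_0$ is nonsingular at some nondegenerate zero with $G(x)=0$.

They correspond to the level set result (Theorem 7.1), the stationary point result (Theorem 4.1), the nondegeneracy assumption (Theorem 5.3), and the regularity assumption (Theorem 5.2) of [19]. The perturbation $e$ does not appear in [19], but the stationary point argument given there tolerates it. In fact, (1) has all four properties when the rows of $A$ correspond to the facets of $\mathcal K$ and the rows of $B$ form a basis of $\mathcal K^\perp$; see Section 3.

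The *extension complexity* $\operatorname{xc}(\mathcal K)$ is the least number of inequalities in a homogeneous system of linear equations and inequalities whose solution set projects onto $\mathcal K$ [21], [11]. Our main result is as follows.

**Theorem 1.1.** *Let $\mathcal K$ be a polyhedral cone.*

(a) *The least size of a reformulation satisfying* (H1)–(H3) *is $\operatorname{xc}(\mathcal K)$.*

(b) *The least size of a reformulation satisfying* (H1)–(H4) *is the number of facets of $\mathcal K$.*

(c) *If $\mathcal K\subset R^n$ is generated by the perfect matchings of a complete graph of even order with $n$ edges, then* (H1) *and* (H3) *can be met with size $O(n^2)$, whereas* (H1)–(H3) *require size $2^{\Omega(\sqrt n)}$.*

The upper bound in (a) comes from applying the construction of [19] to a lifted cone. Lifting a cone to save inequalities is a familiar device [3], and the main content of the theorem is the lower bound. The closest result we know is due to Hertrich and Loho [12], who showed that the extension complexity of a polytope is at most twice the size of a monotone or input-convex neural network computing its support function. Their proof uses sign restrictions on the weights to relax each maximum to inequalities. For what subtraction can gain in related models, see [4] and [18].

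Definition 1.1 imposes no signs, and relaxing complementarity to nonnegativity need not describe $\mathcal K$ (Example 4.1). We show instead that the absence of spurious local minimizers forces a $P_0$-property, and from it we build a description of $\mathcal K$ in the dual space.

Throughout, vector inequalities are componentwise, "ri" denotes the relative interior, and empty matrix blocks are allowed.

## 2. Preliminaries

The function $\psi=\frac12\phi^2$ is continuously differentiable [7]. Wherever $\phi\ne0$, both partial derivatives of $\phi$ are negative. Hence
$$\partial_a\psi\cdot\partial_b\psi>0\ \text{ if }\phi\neq0,\qquad\nabla\psi=0\ \text{ if }\phi=0.\tag{3}$$

By the *L-M method* we mean Algorithm 5.1 of [19] applied to $\Psi_e$. At $z=(x,w)$ it chooses $V$ in Clarke's generalized Jacobian $\partial\Psi_e(z)$ and takes an Armijo step, with stepsize at most one, along
$$d=-(V^\top V+\|\Psi_e(z)\|I)^{-1}V^\top\Psi_e(z).$$
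The values of $f_e$ do not increase. Since $\sigma/(\sigma^2+\mu)\le1/(2\sqrt\mu)$ for $\mu>0$, the singular value decomposition of $V$ gives
$$\|d\|\le\tfrac12\|\Psi_e(z)\|^{1/2}.\tag{4}$$

For $N\in R^{k\times k}$ and $q\in R^k$, we write
$$\operatorname{SOL}(q)=\{(a,b)\mid a,b\ge0,\ a^\top b=0,\ b=Na+q\}.$$
The matrix $N$ is a *$P_0$-matrix* if its principal minors are nonnegative. In that case $N+D$ is nonsingular for every positive definite diagonal matrix $D$ [5].

We use Farkas' lemma, Carathéodory's theorem, and strict complementarity in linear programming in their standard forms [15]. We also need a routine normalization.

**Lemma 2.1.** *There is a description*
$$\mathcal K=\{v\mid Bv=0\text{ and }Pv+Qy\ge0\text{ for some }y\}\tag{5}$$
*with $\operatorname{xc}(\mathcal K)$ inequalities such that*

(i) *$B$ has full row rank;*

(ii) *$Bv=0$ and $Pv+Qy>0$ for some $(v,y)$;*

(iii) *$Qy\ge0$ implies $y=0$.*

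*Proof.* Take a description with the least number of inequalities. Its equations define a subspace of the form $\{(v,Y_1v+Y_2y)\mid Bv=0\}$, where $B$ has full row rank and $y$ is free. Substitution gives (5). By deleting dependent columns we may assume that $Q$ is injective.

An inequality that is tight at every feasible point could be replaced by an equation. By minimality, each inequality is therefore strict at some feasible point, and the sum of these points satisfies (ii).

Suppose that $Qy^0\ge0$ with $y^0\ne0$. At least one component of $Qy^0$ is positive. The corresponding inequalities can be satisfied by adding a large multiple of $y^0$ to $y$, which does not affect the others. They can thus be deleted, contrary to minimality. $\square$

## 3. Existence of a Small Reformulation

Given a description (5) with properties (i)–(iii), minimal or not, let $w=(y,\lambda_1,\lambda_2)$ and
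$$\Psi_0(x,w)=\begin{pmatrix}\Phi(PF(x)+Qy,\ \lambda_1)\\ BF(x)\\ Q^\top\lambda_1\\ G(x)-P^\top\lambda_1-B^\top\lambda_2\end{pmatrix}.\tag{6}$$
This is system (1) for the lifted cone and the maps $(F(x),y)$ and $(G(x),0)$. When $y$ is present, these maps violate the positive definiteness assumption in Theorem 4.1 of [19]. The proof of part (b) below adapts the argument of that theorem.

**Theorem 3.1.**

(a) *System* (6) *is a reformulation whose size is the number of rows of $P$.*

(b) *Let $e$ be arbitrary and let $(x,w)$ be a stationary point of $f_e$. If $F'(x)$ is nonsingular and $G'(x)F'(x)^{-1}$ is positive definite on the null space of $B$, then $\Psi_e(x,w)=0$.*

(c) *Suppose that $F$ and $G$ are Lipschitz continuous and that, for some $\mu>0$,*
$$(F(x)-F(x'))^\top(G(x)-G(x'))\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'.\tag{7}$$
*Then the level sets of every $f_e$ are bounded.*

(d) *If $u\in\mathcal K^\circ$ and $v\in\operatorname{ri}(\mathcal K\cap u^\perp)$, then $(v,u)$ has a nondegenerate lift.*

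*In particular,* (6) *satisfies* (H1)–(H3).

*Proof.* (a) The system is square. By Farkas' lemma, $u\in\mathcal K^\circ$ if and only if $u=P^\top\lambda_1+B^\top\lambda_2$ with $\lambda_1\ge0$ and $Q^\top\lambda_1=0$. For such multipliers and $Bv=0$, we have $v^\top u=\lambda_1^\top(Pv+Qy)$ for every $y$. This proves (2).

(b) Let $U,V,Y,W$ be the four blocks of $\Psi_e(x,w)$. Let $\alpha$ and $\beta$ be the gradients of $\frac12\|\Phi\|^2$ with respect to its two arguments. Stationarity in $x,y,\lambda_1,\lambda_2$ means that
$$F'(x)^\top(P^\top\alpha+B^\top V)+G'(x)^\top W=0,\qquad Q^\top\alpha=0,\qquad PW=\beta+QY,\qquad BW=0.$$
Take the inner product of the first equation with $F'(x)^{-1}W$ and use the other three. This gives
$$\alpha^\top\beta+W^\top G'(x)F'(x)^{-1}W=0.$$
By (3) and the assumption, $W=0$, $U=0$, and $\alpha=\beta=0$. Then $QY=0$ and $B^\top V=0$, so $Y=0$ and $V=0$ by (iii) and (i).

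(c) Suppose that $\Psi_e(z^j)$ is bounded while $\|z^j\|\to\infty$. Along a subsequence,
$$(x^j,F(x^j),G(x^j),w^j)/\|z^j\|\to(\bar x,\bar v,\bar u,\bar w),\qquad\|(\bar x,\bar w)\|=1.$$
Since $\phi$ is continuous and positively homogeneous, $(\bar v,\bar u,\bar w)$ is a lift. By (7), $0=\bar v^\top\bar u\ge\mu\|\bar x\|^2$. Thus $\bar x=0$, and Lipschitz continuity gives $\bar v=\bar u=0$.

Now $Q\bar y\ge0$, so $\bar y=0$. For the point $(v,y)$ in (ii) we have $\bar\lambda_1^\top(Pv+Qy)=v^\top\bar u=0$, so $\bar\lambda_1=0$. Finally, $\bar\lambda_2=0$ by (i). This is a contradiction.

(d) Minimize $u^\top v'$ subject to $Bv'=0$ and $Pv'+Qy'\ge0$. The optimal face projects onto $\mathcal K\cap u^\perp$, so its relative interior contains a point $(v,y)$. An inequality that is tight at this point is tight on the whole face. By strict complementarity, some dual solution $(\lambda_1,\lambda_2)$ has $\lambda_1$ positive on all these inequalities. The resulting lift is nondegenerate. $\square$

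The convergence theory of [19] carries over. Under the assumptions of (c), the derivative conditions in (b) hold everywhere and the L-M iterates are bounded. Their accumulation points are stationary, by the usual argument for gradient-related directions, and hence are zeros.

If $F$ and $G$ are affine, then near a nondegenerate zero each component of $\Psi_0$ is an affine function times a smooth factor close to $\pm1$. Hence $\|\Psi_0\|$ is a local error bound, and the full-step iteration is locally quadratically convergent [8].

**Corollary 3.1.** *If the rows of $A$ correspond to the facets of $\mathcal K$ and the rows of $B$ form a basis of $\mathcal K^\perp$, then* (1) *satisfies* (H1)–(H4).

*Proof.* Theorem 3.1 applies with $P=A$ and no variable $y$. For (H4), take $v\in\operatorname{ri}\mathcal K$, $F(x)=x$, and $G(x)=x-v$. The zero $(v,0,0)$ is nondegenerate. A null vector $(h,h_1,h_2)$ of the Jacobian satisfies $h_1=0$, $Bh=0$, and $h=B^\top h_2$, so it vanishes. $\square$

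## 4. Local Minimizers and Lower Bounds

We begin with an example showing why a description of $\mathcal K$ cannot simply be read off from a reformulation.

**Example 4.1.** Let $\mathcal K=R_+$. Take the three pairs
$$(w_1,u),\qquad(w_2,u),\qquad(w_3-w_1+w_2,\ w_3+w_1-w_2)$$
and the equation $v=w_1+w_2-\frac12w_3$. The third pair says that $w_3=|w_1-w_2|$. Properties (2), (H1), and (H3) follow at once.

For a positive definite diagonal $D$, the equations $Da+b=0$ and $c=0$ give $w_3=\theta(w_1-w_2)$ with $|\theta|<1$, and then $v=-\kappa u$ with $\kappa>0$. With $u=Mv$ and $M>0$, they therefore form a nonsingular square system. By (3), at a stationary point of $f_e$ the vector formed by the derivatives $\partial_b\psi$ and the linear residual is a left null vector of such a system. So (H2) holds.

Nevertheless, the lifts of $(1,0)$ form a nonconvex set, and the relaxation $a,b\ge0$, $c=0$ admits every $v\in R$.

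From now on, fix a reformulation of size $k$ satisfying (H1). For a symmetric positive definite $M$, let $Z_M(e)$ be the zero set of $\Psi_e$ for the data $F(x)=x$ and $G(x)=Mx$. It is a finite union of polyhedra, and $Z_M(\varepsilon e)=\varepsilon Z_M(e)$ for $\varepsilon>0$.

By (H1), the only lift of $(0,0)$ is zero. Since $x^\top Mx=0$ implies $x=0$, we get $Z_M(0)=\{0\}$. An unbounded sequence in $Z_M(e)$ would, after normalization, accumulate at a nonzero point of $Z_M(0)$. So $Z_M(e)$ has finitely many connected components, all compact.

We call a component of $Z_M(e)$ *stable* if each of its neighborhoods meets $Z_M(e')$ for all $e'$ sufficiently near $e$. Stability of a component of $\operatorname{SOL}(q)$ is defined in the same way.

**Lemma 4.1.** *Suppose that some $Z_M(e)$ has an unstable component. Then there are arbitrarily small $e'$ for which $f_{e'}$ has a local minimizer with positive value. For these $e'$, there is also a nonempty open set of starting points from which the L-M method keeps $\|\Psi_{e'}\|$ bounded away from zero.*

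*Proof.* By homogeneity, $e$ may be taken as small as we wish. Let $X$ be the unstable component. Choose $\delta>0$ and $e^j\to e$ such that the compact set
$$X'=\{z\mid\operatorname{dist}(z,X)\le2\delta\}$$
meets neither $Z_M(e)\setminus X$ nor any $Z_M(e^j)$. Choose $0<\eta<\delta^2$ such that $\|\Psi_e\|>2\eta$ on the shell $\delta\le\operatorname{dist}(z,X)\le2\delta$.

For $e'=e^j$ with $j$ large, $\|\Psi_{e'}\|$ is greater than $\eta$ on the shell and less than $\eta$ on $X$. The nonempty open set
$$\Omega=\{z\mid\operatorname{dist}(z,X)<\delta,\ \|\Psi_{e'}(z)\|<\eta\}$$
therefore contains a minimizer of $f_{e'}$ over $X'$, and the minimum is positive.

By (4), an L-M step from $\Omega$ has length less than $\delta$, so it ends in $X'$. It does not increase $f_{e'}$, so it ends in $\Omega$. $\square$

The next theorem turns stability into an algebraic condition. It is a converse to the fact that the $P_0$-property excludes spurious stationary points [7]. It is also related to Murty's theorem [13] that a matrix with the same finite number of solutions for every $q$ is a $P$-matrix. Step 1 uses the path structure familiar from Lemke's method [5], and Step 3 uses a form of the exponential valuation on cones [2].

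**Theorem 4.1.** *Let $N\in R^{k\times k}$ satisfy $\operatorname{SOL}(0)=\{0\}$. If every component of $\operatorname{SOL}(q)$ is stable for every $q$, then $N$ is a $P_0$-matrix.*

*Proof.* For $S\subseteq\{1,\dots,k\}$, let $C_S$ be the cone generated by the columns $-N_{\cdot i}$ for $i\in S$ and $I_{\cdot i}$ for $i\notin S$. A solution $(a,b)$ represents $q=b-Na$ as a nonnegative combination of the columns of $(-N,I)$. We say that it *belongs to* $S$ if it uses only the generators of $C_S$.

Call $S$ *regular* if $\det N_{SS}\ne0$, where the empty determinant is $1$. Let $\nu(q)$ be the number of regular $S$ with $q\in C_S$. All solution sets are bounded, since $\operatorname{SOL}(0)=\{0\}$.

*Step 1: $\nu$ is constant almost everywhere.* Let $\mathcal H$ be the finite family of proper subspaces spanned by sets of columns of $(-N,I)$. Off their union, $\nu$ is locally constant. The points that lie in two distinct members of $\mathcal H$ form a finite union of subspaces of codimension at least two, whose complement is connected. It therefore suffices to consider a point $q$ in exactly one member $H$, necessarily a hyperplane, and to compare the values of $\nu$ on the two sides of $H$ near $q$.

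For any solution at $q$, the columns with positive coefficients span $H$ or $R^k$. In the second case the solution belongs to a single $S$, which is regular, and $q\in\operatorname{int}C_S$. This solution is a component by itself, and it contributes one to $\nu$ on each side of $H$.

Call a solution a *vertex* if it has exactly $k-1$ positive coefficients. The corresponding columns form a basis of $H$, and the vertex belongs to exactly two sets $S$.

Suppose that a nonregular $S$ has a solution. Its $k$ generators span $H$, so its solutions form a compact convex subset of a line. The extreme points of this subset are vertices. At a vertex the zero coefficient can be increased slightly, because its column lies in $H$. So the subset is a proper segment. Its interior points have $k$ positive coefficients, since a coefficient vanishing at one of them would vanish on the whole segment. They therefore belong to no other set.

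The remaining components of $\operatorname{SOL}(q)$ are thus connected graphs whose edges are these segments. In a component with $m$ vertices there are $2m$ incidences between vertices and sets $S$, and the edges account for at least $2(m-1)$ of them. Hence at most two regular sets have their solution in this component. For each such $S$, the point $q$ lies in the relative interior of a facet of $C_S$ contained in $H$. Near $q$, the cone $C_S$ covers exactly one side of $H$.

For $q'\notin H$ near $q$, every solution belongs to a regular $S$ with $q\in C_S$, and it tends to the solution of that $S$ at $q$ as $q'\to q$. Stability therefore forces each component to have one regular set for each side. So on both sides $\nu$ equals the number of components of $\operatorname{SOL}(q)$. This proves Step 1. The constant value $\nu_0$ is positive because $C_\emptyset=R^k_+$.

*Step 2: reduction to a diagonal block.* Suppose that $N$ is not a $P_0$-matrix. Some principal submatrix of $N^\top$ then has a negative real eigenvalue. The support of a corresponding eigenvector is a nonempty set $J$ for which there is $\xi\in R^J$ with
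$$\xi_i\eta_i>0\quad\text{for all }i\in J,\qquad\text{where }\eta=-N_{JJ}^\top\xi.\tag{8}$$
Take a maximal $J$ with this property, and let $J'$ be its complement.

We claim that $N_{JJ'}=0$. Otherwise, a small change of $\xi$ preserves (8) and makes $\theta=-\sum_{j\in J}N_{ji}\xi_j$ nonzero for some $i\in J'$. Setting $\xi_i=\varepsilon\theta$ with $\varepsilon>0$ small extends (8) to $J\cup\{i\}$, contrary to maximality.

Let $\nu_J$ and $\nu_{J'}$ be the counting functions of $N_{JJ}$ and $N_{J'J'}$, with $\nu_\emptyset=1$. Since $N$ is block triangular, $S$ is regular exactly when $S\cap J$ and $S\cap J'$ are. At $(\varepsilon q_J,q_{J'})$ the $J$-block can be solved first, and this changes the constant vector of the other block by $O(\varepsilon)$. Thus, for almost every $q$ and all sufficiently small $\varepsilon>0$,
$$\nu_0=\nu(\varepsilon q_J,q_{J'})=\nu_J(q_J)\,\nu_{J'}(q_{J'}).$$
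It follows that $\nu_J$ is constant almost everywhere.

*Step 3: an integral identity.* We now work in $R^J$ with the cones of $N_{JJ}$, and put $r=|J|$. If a cone $C$ has linearly independent generators $g_1,\dots,g_r$ and $\chi$ is smooth with compact support, then iterated integration gives
$$\int_C\partial_{g_1}\cdots\partial_{g_r}\chi\,dq=(-1)^r\,|\det(g_1,\dots,g_r)|\,\chi(0).\tag{9}$$
Choose such a function $\chi$ equal to $\exp(\xi^\top q)$ near the origin. Let $h$ be obtained by differentiating it once along each of the $2r$ columns of $(-N_{JJ},I)$. Then $\int h\,dq=0$. For each regular $S\subseteq J$, apply (9) to the derivative of $\chi$ along the $r$ columns that are not generators of $C_S$. Summing over $S$ gives
$$0=\int\nu_J\,h\,dq=(-1)^r\sum_{S\subseteq J}|\det N_{SS}|\prod_{i\in S}\xi_i\prod_{i\in J\setminus S}\eta_i .$$
By (8), all nonzero terms have the same sign, and the term with $S=\emptyset$ is nonzero. This contradiction completes the proof. $\square$

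We return to the fixed reformulation and write $\mathcal L=\{\zeta\mid c(\zeta)=0\}$.

**Lemma 4.2.** *Suppose that every component of every $Z_M(e)$ is stable. Then*

(a) *some $\bar\zeta\in\mathcal L$ has $a(\bar\zeta)>0$ and $b(\bar\zeta)>0$;*

(b) *no $\zeta=(v,u,w)\in\mathcal L$ has $v^\top u>0$ and $a_i(\zeta)b_i(\zeta)<0$ for all $i$.*

*Proof.* The component $Z_M(0)=\{0\}$ is stable. Hence $Z_M(e)$ is nonempty for all small $e$, and by homogeneity for all $e$. Taking $e_1,e_2<0$ and $e_3=0$ proves (a).

Suppose that $\zeta$ violates (b). The matrix
$$M=I-\frac{vv^\top}{v^\top v}+\frac{uu^\top}{v^\top u}$$
is symmetric and positive definite, and $Mv=u$. Regard $a,b,c$ as linear maps of $z=(x,w)$ by substituting $(x,Mx,w)$. If $k=0$, then $(v,w)$ is a nonzero point of $Z_M(0)$, which is impossible. Let $k\ge1$.

A zero of $\Psi_e$ solves one of the $2^k$ square linear systems formed by $c$ and one member of each pair $(a_i,b_i)$. If all these systems were singular, $Z_M(e)$ would be empty for almost every $e$. So, after interchanging $a_i$ and $b_i$ for some indices, the map $z\mapsto(a,c)$ is invertible.

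On the subspace $c=0$ we then have $b=Na$ for a matrix $N$, and a fixed linear isomorphism identifies $Z_M(0,q,0)$ with $\operatorname{SOL}(q)$. By Theorem 4.1, $N$ is a $P_0$-matrix. But the diagonal matrix $D$ with entries $-b_i(\zeta)/a_i(\zeta)>0$ satisfies $(N+D)a(\zeta)=0$, a contradiction. $\square$

**Theorem 4.2.** *Let a reformulation of size $k$ satisfy* (H1) *and* (H3). *Suppose that either*

(a) *$k<\operatorname{xc}(\mathcal K)$, or*

(b) *property* (H4) *holds and $k$ is less than the number of facets of $\mathcal K$.*

*Then there are a symmetric positive definite $M$ and arbitrarily small $e$ such that, for $F(x)=x$ and $G(x)=Mx$, the function $f_e$ has a local minimizer with positive value. Moreover, from a nonempty open set of starting points, the L-M method keeps $\|\Psi_e\|$ bounded away from zero.*

*Proof.* Suppose that the conclusion fails. By Lemma 4.1, all components are stable, so Lemma 4.2 applies.

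Let $\Gamma_0$ be the set of all lifts of pairs $(v,0)$. Let $\mathcal I$ be the set of indices $i$ for which one of the forms $a_i,b_i$ vanishes on all of $\Gamma_0$. By (H3), only one of the two can do so, and we denote it by $\ell_i$. We claim that
$$\mathcal K=\Big\{v^0\ \Big|\ \text{there is }\pi\in R_+^{\mathcal I}\text{ with }(v^0)^\top u=\sum_{i\in\mathcal I}\pi_i\ell_i(\zeta)\text{ for all }\zeta=(v,u,w)\in\mathcal L\Big\}.\tag{10}$$
Denote the right-hand side by $\mathcal K'$. The identity in (10) only has to be imposed on a basis of $\mathcal L$. Thus $\mathcal K'$ is the projection of a cone defined by linear equations and $|\mathcal I|$ inequalities. In particular, it is closed.

Let $v^0\in\mathcal K'$ and $u\in\mathcal K^\circ$. Evaluating the identity at a lift of $(0,u)$ gives $(v^0)^\top u\ge0$. Hence $\mathcal K'\subseteq\mathcal K^{\circ\circ}=\mathcal K$.

Conversely, let $\zeta^0$ be a nondegenerate lift of $(v^0,0)$. Name the two forms of the $i$th pair $\sigma_i$ and $\lambda_i$, so that $\sigma_i(\zeta^0)>0=\lambda_i(\zeta^0)$. We show that
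$$\zeta=(v,u,w)\in\mathcal L,\quad\lambda(\zeta)\ge0\quad\Longrightarrow\quad(v^0)^\top u\ge0.\tag{11}$$
If $\zeta$ violates (11), add a small positive multiple of the point $\bar\zeta$ of Lemma 4.2(a). We may then assume that $\lambda(\zeta)>0$ and $(v^0)^\top u<0$. For small $\varepsilon>0$, the point $\zeta^0-\varepsilon\zeta\in\mathcal L$ has $\sigma_i>0>\lambda_i$ for all $i$, while
$$(v^0-\varepsilon v)^\top(-\varepsilon u)=-\varepsilon(v^0)^\top u+\varepsilon^2v^\top u>0.$$
This contradicts Lemma 4.2(b), and (11) follows.

By Farkas' lemma, there is $\pi\in R^k_+$ such that
$$(v^0)^\top u=\sum_{i=1}^k\pi_i\lambda_i(\zeta)\qquad\text{for all }\zeta\in\mathcal L.$$
On $\Gamma_0$ the left-hand side is zero and all terms on the right are nonnegative. So if $\pi_i>0$, then $\lambda_i$ vanishes on $\Gamma_0$, which means that $i\in\mathcal I$ and $\lambda_i=\ell_i$. Therefore $v^0\in\mathcal K'$. By (H3) such points $v^0$ are dense in $\mathcal K$, and (10) is proved.

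It follows that $\operatorname{xc}(\mathcal K)\le|\mathcal I|\le k$, which rules out case (a).

Now assume (H4). The zero in (H4) gives a nondegenerate point of $\Gamma_0$. Up to sign, the rows of the Jacobian there are the forms $\lambda_i$ of that point and the components of $c$, composed with the derivative of $(x,w)\mapsto(F(x),G(x),w)$. These forms are therefore linearly independent. In particular, the $\ell_i$ are linearly independent on $\mathcal L$.

Consequently, the identity in (10) determines $\pi$ as a linear function of $v^0$ on the subspace where it is solvable. Within this subspace, $\mathcal K$ is defined by the $|\mathcal I|$ inequalities $\pi(v^0)\ge0$. So $\mathcal K$ has at most $k$ facets, which rules out case (b). $\square$

Parts (a) and (b) of Theorem 1.1 follow from Lemma 2.1, Theorem 3.1, Corollary 3.1, and Theorem 4.2.

In case (a), the existence of a spurious local minimizer used only the continuity of $\phi$ and its zero set. Hence the lower bound in Theorem 1.1(a) also holds for the minimum function, and for every other continuous complementarity function.

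## 5. Examples

The cone over a polytope of positive dimension has the same extension complexity as the polytope. Both numbers equal the nonnegative rank of the slack matrix [21], [11].

**Example 5.1.** The test cones in Example 6.2 of [19] are linearly isomorphic to cones over regular $s$-gons. For these,
$$\log_2(2s+2)\le\operatorname{xc}(\mathcal K)\le2\lceil\log_2s\rceil ;$$
see [9] and [17]. The least size under (H1)–(H3) is therefore $\Theta(\log s)$. Since $Q$ is injective, the optimal system (6) also has only $O(\log s)$ unknowns. For the tested values $s=9$ and $s=12$, the least size is exactly $7$, by [17]. If (H4) is required as well, all $s$ Fischer functions are needed.

**Example 5.2.** The cone $\{v\in R^n\mid|v_1|+\dots+|v_{n-1}|\le v_n\}$ has $2^{n-1}$ facets. It is the projection of the cone given by the $2n-1$ inequalities $-y_i\le v_i\le y_i$ and $\sum_iy_i\le v_n$. Thus (H4) can have an exponential cost.

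To show that (H2) can also have an exponential cost, we first check that squareness, (H1), and (H3) are cheap.

**Lemma 5.1.** *Let $\mathcal K\ne\{0\}$, and suppose that linear maps $a,b,c$ satisfy* (2), *possibly with $k+l\ne n+p$. Then $\mathcal K$ has a reformulation of size $O(n+p+k+l)$ satisfying* (H1) *and* (H3).

*Proof.* Add unused variables or equations $0=0$ so that $n+p=k+l+1$. The lifts form a finite union of polyhedral cones. Carathéodory's theorem, applied to the projections of their generators, gives $\kappa>0$ such that every $(v,u)\in\mathcal C$ has a lift with $\|w\|_1\le\kappa(\|v\|_1+\|u\|_1)$.

For each coordinate $\xi$ of $(v,u,w)$, add a variable $\hat\xi$ and the pair $(\hat\xi-\xi,\hat\xi+\xi)$, which expresses $\hat\xi=|\xi|$. Let $\tau$ be the linear form $\sum_i(\hat v_i+\hat u_i)$, and add the pair $(\kappa\tau-\sum_j\hat w_j,\ 0)$. The enlarged system is square and satisfies (2).

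Next replace every pair $(a_i,b_i)$ of the enlarged system by the two pairs
$$(a_i,\theta_i),\qquad(b_i,\tau-\theta_i),$$
where $\theta_i$ is a new variable. The system remains square. Each solution has $a_i,b_i\ge0$ and $0\le\theta_i\le\tau$. If $\tau=0$, these inequalities force all variables to vanish. If $\tau>0$, then $a_ib_i=0$ for every $i$, so $(v,u)\in\mathcal C$ and $\tau=\|v\|_1+\|u\|_1$. In particular, the only lift of $(0,0)$ is zero, and (H1) follows by homogeneity.

Conversely, take a lift of a nonzero $(v,u)\in\mathcal C$ in the enlarged system. Put $\theta_i=0$ if $a_i>0$, put $\theta_i=\tau$ if $b_i>0$, and put $\theta_i=\tau/2$ otherwise. This is a nondegenerate lift in the final system, which proves (2) and (H3). $\square$

*Proof of Theorem* 1.1(c). Let the complete graph have $m$ nodes, so that $n=m(m-1)/2$. Rothvoss [14] proved that its perfect matching polytope has extension complexity $2^{\Omega(m)}$. Together with Theorem 1.1(a), this gives the lower bound.

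For the upper bound, write $\delta(U)$ for the set of edges leaving a node set $U$. For an edge set $T$, write $\chi^T$ for its incidence vector and $v(T)=v^\top\chi^T$. By Edmonds' theorem [6],
$$\mathcal K=\{v\ge0\mid v(\delta(i))=v(\delta(1))\text{ for all }i,\quad v(\delta(U))\ge v(\delta(1))\text{ whenever }|U|\text{ is odd}\}.$$
By Carathéodory's theorem, $v\in\mathcal K$ if and only if $v=\sum_{h=1}^nt_h\chi^{T_h}$ with $t_h\ge0$ and perfect matchings $T_h$. By Farkas' lemma and Carathéodory's theorem, $u\in\mathcal K^\circ$ if and only if
$$u_{ij}=\gamma_{ij}-\omega_i-\omega_j,\qquad\gamma\ge\sum_{g=1}^nr_g\chi^{\delta(U_g)},\qquad\sum_i\omega_i=\sum_gr_g=:\rho\tag{12}$$
for some $\gamma$ and $\omega$, numbers $r_g\ge0$, and odd sets $U_g$. Since $u(T_h)=\gamma(T_h)-\rho\ge0$, we have $v^\top u=0$ exactly when $\gamma(T_h)=\rho$ for all $h$ with $t_h>0$. We encode these conditions in three groups, with $\mathbf 1$ denoting a vector of ones.

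*Matchings.* The equations
$$\Phi(y^h,t_h\mathbf 1-y^h)=0,\qquad y^h(\delta(i))=t_h\quad(i=1,\dots,m)$$
say that $t_h\ge0$ and $y^h=t_h\chi^{T_h}$ for a perfect matching $T_h$. We add $v=\sum_hy^h$.

*Odd cuts.* For $\xi^g,\eta^g\in R^m$, impose
$$\Phi(\xi^g,r_g\mathbf 1-\xi^g)=0,\qquad\Phi(\eta^g,r_g\mathbf 1-\eta^g)=0,\qquad\mathbf 1^\top\xi^g=r_g+2\cdot\mathbf 1^\top\eta^g.$$
These are solvable in $\eta^g$ exactly when $r_g\ge0$ and $\xi^g$ is $r_g$ times the incidence vector of an odd set $U_g$. The equations
$$\phi(d^g_{ij}-\xi^g_i+\xi^g_j,\ d^g_{ij}+\xi^g_i-\xi^g_j)=0$$
then give $d^g=r_g\chi^{\delta(U_g)}$. We add $\Phi(\gamma-\sum_gd^g,0)=0$ and the linear equations in (12).

*Orthogonality.* For each $h$, introduce $\beta^h\in R^n$ and impose
$$\Phi(\beta^h,t_h\mathbf 1-y^h)=0,\qquad\Phi(\gamma-\beta^h,y^h)=0,\qquad\mathbf 1^\top\beta^h=\rho.$$
If $t_h>0$, then $\beta^h$ must equal $\gamma$ on $T_h$ and zero elsewhere, so the conditions express $\gamma(T_h)=\rho$. If $t_h=0$, they reduce to $0\le\beta^h\le\gamma$ and $\mathbf 1^\top\beta^h=\rho$. This is solvable because $0\le\rho\le\mathbf 1^\top\gamma$.

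The resulting system satisfies (2) and has $O(n^2)$ variables, pairs, and linear equations. Lemma 5.1 completes the proof. $\square$

## 6. Discussion

Among the reformulations of Definition 1.1, system (1) with an irredundant description of the cone has the least size compatible with (H1)–(H4). Giving up (H4) reduces the least size to the extension complexity, and this can be an exponential saving. The L-M method can use the smaller systems because its fast local convergence needs only an error bound. For matching cones, a further exponential saving is possible, but only by giving up one of (H1)–(H3).

The lower bound uses the squareness of the system, the nondegeneracy property (H3), and the perturbations in (H2). We do not know whether it remains true without (H3), for nonsquare systems, or when (H2) is imposed only on the unperturbed system with arbitrary strongly monotone data. Our results also concern size alone. How the choice of the description (5) affects the conditioning and the iteration count of the L-M method remains to be studied.
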